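# The trade-off between size and strength of formulations for the generalized pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large a linear relaxation of the pooling problem must be in order to have a prescribed gap for all cost vectors. Fix the number of qualities, and measure the gap against flows that satisfy the output quality constraints up to an inverse polynomial absolute tolerance. Let $N$ be the number of arcs and $\rho$ the maximum throughput, in units of the smallest capacity. For $\alpha$ bounded away from one, every acyclic network has a relaxation with gap $\alpha$ and size $\exp((1+\rho/\alpha)\operatorname{polylog}(N\rho))$. Conversely, some acyclic networks with one quality require size $\exp(\Omega(\rho/\alpha))$. The upper bound needs no assumption on depth, degrees or treewidth, and for bounded $\rho$ it gives a quasi-polynomial approximation scheme with the same tolerance. It rests on a sparsification theorem for Markov chains, which yields near-optimal feasible flows that use few arcs in every cut of a topological order. The construction extends to networks with few recycle arcs. With arbitrary cycles, we show that for two inputs, two outputs and one quality, improving the gap of two of the multi-commodity flow relaxation by any constant requires size $\exp(N^{\Omega(1)})$ in the worst case.

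**Keywords** Pooling problem · Linear relaxation · Extended formulation · Approximation scheme · Markov chain · Blending

## 1 Introduction

Formulations of the pooling problem that have the same feasible flows can have very different linear relaxations. Boland, Kalinowski and Rigterink [4] compared formulations that disaggregate the flow by input, by output, by (input, output)-pair and by path. In their experiments, going beyond input or output commodities made the models much larger and the bounds hardly better. This raises the question of how much strength additional size can buy when every conceivable linear formulation is allowed.

We answer the worst-case version of this question for acyclic networks with a fixed number of qualities, up to polylogarithmic factors in the exponent. The relevant parameter is the throughput $\rho$, in units of the smallest capacity. Throughout, the constraints of a relaxation do not depend on the costs, and gaps are measured against flows that may violate the output quality constraints by an absolute tolerance $\eta$. Our contributions are as follows.

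1. For every $\alpha>1$ we construct a relaxation with gap $\alpha$. On acyclic networks, for fixed $|K|$ and $\alpha$ bounded away from one, the logarithm of its size is $(1+\rho/\alpha)\operatorname{polylog}(N\rho/\eta)$. If only a bounded number of capacity constraints are needed, the size is polynomial in $N$, $\rho$, $1/\eta$ and $1/(\alpha-1)$. Both bounds extend to a bounded number of recycle arcs, provided that recycled flow is counted in $\rho$ (Theorem 7).
2. We give acyclic networks with one quality and $N=O(\rho^2)$ for which gap $\alpha$ requires size $2^{\Omega(\rho/\alpha)}$, even with an inverse polynomial tolerance (Theorem 9).
3. Cycles do not affect the equivalence of formulations [4], but we show that they change the trade-off. On networks with cycles, two inputs, two outputs and one quality, the gap of the MCF-J-PQ-formulation of [4] cannot be improved by a constant with relaxations of size $2^{N^{o(1)}}$ (Theorem 10).

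The lower bounds use no complexity assumption.

## 2 Literature review

**Guarantees for the pooling problem**

For networks without pool-to-pool arcs, Dey and Gupte [9] proved that the PQ-relaxation has gap at most the number $|J|$ of outputs, and that piecewise linear refinements have the same worst case. They also gave a $|J|$-approximation algorithm and a $|J|^{1-\epsilon}$ hardness result. Multi-commodity formulations for general networks are due to Alfaki and Haugland [1] and to Boland et al. [4]. Later work strengthens relaxations by convexifying sets attached to a single pool [10, 16, 18]. Polynomially solvable and hard cases are collected in [5, 15]. As noted in [10], these positive results do not cover pool-to-pool arcs.

The closest result that applies to deep networks is due to Bienstock and Muñoz [3]. They construct polynomial-size linear programs that solve network polynomial optimization problems within a tolerance, assuming in particular that the network has bounded treewidth. We allow arbitrary acyclic networks, and prove instead that some good *solution* has a narrow support. We know of no earlier approximation scheme for this class.

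**Sparse solutions and extended formulations**

A distribution can be made sparse while preserving a few expectations exactly (Carathéodory's theorem), or many expectations approximately [2]. Applied to the paths of a flow, these results do not preserve feasibility, because the selected paths blend again wherever they meet. Sparsity results for constrained Markov decision processes [11] concern additive functions of a path, whereas quality constraints couple its two ends. Lemma 3 below handles arbitrary functions of a path and retains the Markov property.

Our formulation sweeps through the network like the algorithm of Fortune, Hopcroft and Wyllie [12] for disjoint paths in acyclic graphs, and turns the resulting dynamic program into a linear program as in [19]. Our lower bounds are reductions from the results of [7, 8, 17], in the framework of [6].

## 3 Problem definition

We use the notation of [4]. The vertices of a directed graph $G=(V,A)$ are inputs $I$, pools $L$ and outputs $J$. No arc enters an input or leaves an output, no vertex is isolated, and each pool has incoming and outgoing arcs. Let $N=|A|\ge2$, and let $K\neq\emptyset$ be the set of qualities. A *flow* is a vector $y\in\mathbb R^A_{\ge0}$ with

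$$\sum_{a\in\delta^{\rm in}(v)}y_a=\sum_{a\in\delta^{\rm out}(v)}y_a,\qquad v\in L.\tag{1}$$

We write $y_v$ for the flow through $v\in V$. The set of flows that satisfy all capacity constraints $y_a\le u_a$ and $y_v\le C_v$ is denoted by $X$.

We delete arcs and vertices of capacity zero, and scale so that the smallest capacity is one. We rescale each quality so that the input values $\lambda_{ik}$ lie in $[0,1]$. We may then assume that the output bounds satisfy $0\le\mu^{\min}_{jk}\le\mu^{\max}_{jk}\le1$.

A *quality vector* of a flow $y$ is a vector $p\in[0,1]^{(I\cup L)\times K}$ with $p_{ik}=\lambda_{ik}$ for $i\in I$ and

$$\sum_{a=(u,v)\in A}y_a\,(p_{uk}-p_{vk})=0,\qquad v\in L,\ k\in K.\tag{2}$$

Every flow has one, by Brouwer's theorem applied to the map that replaces the value at each pool with $y_v>0$ by the weighted average of its incoming values. For $0\le\eta\le1$, let $Y_\eta$ be the set of $y\in X$ having a quality vector with

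$$\mu^{\min}_{jk}y_j-\eta\ \le\sum_{a=(u,j)\in A}y_a\,p_{uk}\ \le\ \mu^{\max}_{jk}y_j+\eta,\qquad j\in J,\ k\in K.\tag{3}$$

The pooling problem is to minimize $c^\top y$ over $Y=Y_0$, where the costs may have either sign. Flows in $Y_\eta$ satisfy conservation, capacities and pool blending exactly.

**Definition 1.** *An $(\alpha,\eta)$-relaxation is a polytope $R\subseteq\mathbb R^A$ with*
$$\operatorname{conv}Y\subseteq R\subseteq\alpha\operatorname{conv}Y_\eta .$$
*Its size is the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto $R$.*

For every $c$, such a relaxation satisfies $\alpha\min_{Y_\eta}c^\top y\le\min_Rc^\top y\le\min_Yc^\top y\le0$.

Fix a set $A_R$ of pool-to-pool arcs, the *recycle arcs*, whose deletion makes $G$ acyclic, and let $r=|A_R|$. For acyclic networks we take $A_R=\emptyset$. The *throughput* is

$$\rho=\max\Big\{1,\ \max_{y\in X}\Big(\sum_{j\in J}y_j+\sum_{a\in A_R}y_a\Big)\Big\}.$$

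Every input-to-output path ends in $J$ and every cycle meets $A_R$. Hence $y_v\le\rho$ for all $y\in X$ and $v\in V$.

Number the pools $v_1,\dots,v_{|L|}$ in a topological order of $G-A_R$, and put $V_t=I\cup\{v_1,\dots,v_t\}$. For $0\le t\le|L|$, the *cut* $D_t$ consists of all recycle arcs and all arcs leaving $V_t$. The *width* of a flow is the largest number of arcs with positive flow in a cut $D_t$.

## 4 Formulations

Section 4.1 records what we need about output and path commodities, and Section 4.2 introduces the new formulation. In Section 4.3 we show that good flows of small width exist. In Section 4.4 we deduce the strength of the formulation.

### 4.1 Known formulations

#### 4.1.1 Output commodities

The linear relaxation of the MCF-J-PQ-formulation [4] writes $y\in X$ as a sum of flows $x^J_j$, $j\in J$. The flow $x^J_j$ enters no output other than $j$, and the average quality of the material that it draws from the inputs lies within the bounds of $j$.

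Summing (2) over the pools shows that $x^J_j$, operated alone, delivers exactly this average quality. Thus $x^J_j\in Y$, and MCF-J-PQ is a $(|J|,0)$-relaxation. This is the argument of Dey and Gupte [9]. If $G$ is acyclic and $y_j>0$, then $x^J_j/y_j$ has value one and also belongs to $Y$. In that case MCF-J-PQ is a $(\rho,0)$-relaxation as well, so it lies at the end $\alpha=\rho$ of the trade-off.

#### 4.1.2 Path commodities

In this subsection the network is acyclic. Let $\mathcal P$ be the set of input-to-output paths, and let $\lambda_{Pk}$ be the quality of the first vertex of $P$. The flow on $P$ is

$$x_P(y)=\prod_{a\in P}y_a\Big/\prod_{v\in P\cap L}y_v,$$

which is understood as zero if $y_a=0$ for some $a\in P$.

**Lemma 2.** *Let the network be acyclic.*

1. *If $y$ is a flow with quality vector $p$, then for every arc $a=(u,v)$ and every $k\in K$,*
$$\sum_{P\ni a}x_P(y)=y_a,\qquad\sum_{P\ni a}\lambda_{Pk}\,x_P(y)=p_{uk}\,y_a .$$
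2. *A vector $x\in\mathbb R^{\mathcal P}$ equals $x(y)$ for some flow $y$ if and only if there is $\zeta\in\mathbb R^A_{\ge0}$ with $x_P=\prod_{a\in P}\zeta_a$ for all $P$.*

*Proof.* Given $\zeta\ge0$, let the weight of a path be the product of its $\zeta_a$. Let $F_v$ be the total weight of the paths from $I$ to $v$, and $B_v$ that of the paths from $v$ to $J$. In particular, $F=1$ on $I$ and $B=1$ on $J$. The paths of $\mathcal P$ through $a=(u,v)$ have total weight $F_u\zeta_aB_v$.

For a flow $y$, put $\zeta_a=y_a$ if $u\in I$ and $\zeta_a=y_a/y_u$ if $u\in L$, with $0/0=0$. Then $P$ has weight $x_P(y)$. Forward induction gives $F_u\zeta_a=y_a$. If each path is additionally weighted by the quality of its first vertex, the same induction and (2) give $p_{uk}y_a$. Backward induction gives $B_v=1$ whenever $y_v>0$. This proves the first statement and one direction of the second.

Conversely, given $\zeta$, put $y_a=F_u\zeta_aB_v$. The inflow and outflow of a pool $v$ both equal $F_vB_v$, so $y$ is a flow. If $\zeta$ is positive on $P$, then so are $F$ and $B$, and they cancel in $x_P(y)$, leaving $\prod_{a\in P}\zeta_a$. Otherwise both expressions vanish. □

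Every path contains exactly one arc of a given cut. By Lemma 2, we may therefore multiply each $x_P(y)$ by any nonnegative factor that depends only on this arc, and obtain the path flows of another flow. This operation keeps the input fractions fixed before the cut and the output fractions fixed after it. Costs, loads and delivered amounts of each quality all depend *linearly* on the factors. The factorization behind it is a path version of the identity $x_{ija}=q^I_{ia}q^J_{ja}y_a$ used in [4, Lemma 6].

### 4.2 New formulation

The CUT-formulation disaggregates by the entire content of a cut. Its parameters are a positive integer $w$ and numbers $\beta\ge1$ and $\epsilon,\eta\in(0,1]$. Put

$$M=\left\lceil\frac{(N+2)(N+\rho)}{\epsilon\eta}\right\rceil,\qquad\theta=\frac{N+\rho}{M},$$

and call the multiples of $1/M$ *grid values*.

A *state* in layer $t$ assigns a grid value $y_a\in[0,\min\{u_a,\rho\}]$ to each $a\in D_t$, with at most $w$ of these values positive. It also gives each arc with $y_a>0$ a *label* $\tilde p_a\in[0,1]^K$ consisting of grid values. The *state graph* has a source, a sink, the states of layers $0,\dots,|L|$, and the following arcs.

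- The source is joined to a state in layer $0$ if the input capacities hold and each labelled arc leaving an input $i$ has the label $\lambda_i$, rounded down to the grid.
- A state in layer $t-1$ is joined to a state in layer $t$ if they agree on $D_{t-1}\cap D_t$ and satisfy the following conditions at $v=v_t$. Conservation and the capacity of $v$ hold, the labelled outgoing arcs have a common label $\tilde p_v$, and
$$\Big|\sum_{a\in\delta^{\rm in}(v)}y_a(\tilde p_{ak}-\tilde p_{vk})\Big|\le\theta,\qquad k\in K.\tag{4}$$
- A state in layer $|L|$ is joined to the sink if the output capacities hold, and (3) holds with the labels in place of $p$ and $\theta$ in place of $\eta$.

Terms with $y_a=0$ are omitted from these sums. Each arc $a$ belongs to $D_t$ for a nonempty interval of indices $t$, and we let $t(a)$ be the first of them. A source-to-sink path in the state graph therefore defines a flow in $X$. With $y^s_a$ denoting the value that state $s$ assigns to $a$, the formulation is:

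$$
\begin{aligned}
\text{[CUT]}\quad\min_{\xi,\bar y,z,y}\ \ &\sum_{a\in A}c_ay_a\\
\text{s.t.}\quad&\xi\text{ is a nonnegative unit source-to-sink flow in the state graph},\\
&\bar y_a=\sum_{s\text{ in layer }t(a)}y^s_a\,\xi(\delta^{\rm in}(s)),\qquad a\in A,\\
&z\text{ is a flow in }G\text{ with }z_v\le N/M\text{ for all }v\in V,\\
&y=\beta(1+\epsilon)^2(\bar y+z).
\end{aligned}
$$

The feasible vectors $\bar y$ are the convex combinations of the flows defined by source-to-sink paths. The small flow $z$ absorbs rounding errors. A layer has at most $(1+N\rho M(M+1)^{|K|})^w$ states, so the number of variables and constraints is

$$\big(N\rho/(\epsilon\eta)\big)^{O(w|K|)}.\tag{5}$$

### 4.3 Flows of small width

A single cut can be made sparse by the reweighting described after Lemma 2. The difficulty is to treat all cuts without accumulating an error in the capacities for each of them. We minimize a smoothed maximum load plus a small entropy term. At a minimizer, each direction in which a cut can be reweighted must be correlated with the loads. The Markov property makes suitable directions at different cuts orthogonal, so Bessel's inequality limits their total number.

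We state this argument abstractly. Let $\Omega$ be a finite set, and let $Z_1,\dots,Z_T$ be functions on $\Omega$, each taking at most $n\ge2$ values. A compact set $\mathcal M$ of probability distributions on $\Omega$ is *admissible* if for every $\pi\in\mathcal M$:

- $Z_1,\dots,Z_T$ is a Markov chain under $\pi$, not necessarily homogeneous;
- $h\pi\in\mathcal M$ whenever $h\ge0$ is a function of a single $Z_t$ and $\mathbb E_\pi h=1$.

Let $w_t(\pi)$ be the number of values that $Z_t$ takes with positive probability.

**Lemma 3.** *Let $\mathcal M$ be admissible, $\pi^0\in\mathcal M$, and $\varphi_1,\dots,\varphi_d:\Omega\to\mathbb R$. Let $\mathcal M_0$ be the set of $\pi\in\mathcal M$ with $\operatorname{supp}\pi\subseteq\operatorname{supp}\pi^0$ and $\mathbb E_\pi\varphi_i=\mathbb E_{\pi^0}\varphi_i$ for all $i$.*

1. *Some $\pi\in\mathcal M_0$ has $w_t(\pi)\le d+1$ for all $t$.*
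2. *Let $m\ge2$, and let $f_1,\dots,f_m:\Omega\to[0,\sigma]$ satisfy $\mathbb E_{\pi^0}f_i\le1$. Let $0<\epsilon\le1$ and $\Lambda=\lceil\log_2(T+1)\rceil$. Some $\pi\in\mathcal M_0$ has $\mathbb E_\pi f_i\le1+\epsilon$ for all $i$, and*
$$w_t(\pi)\le1+d\Lambda+16\,\sigma\epsilon^{-2}\Lambda^3\ln n\,\ln m\qquad\text{for all }t.$$

*Proof.* For the first statement, take $\pi\in\mathcal M_0$ with minimal support. If $w_t(\pi)>d+1$, there is a function $g$ of $Z_t$, not identically zero on the support, with $\mathbb E_\pi g=0$ and $\mathbb E_\pi[g\varphi_i]=0$ for all $i$. Scale $g$ so that its minimum on the support is $-1$, and set it to zero at values of $Z_t$ of probability zero. Then $(1+g)\pi\in\mathcal M_0$ has smaller support, a contradiction.

For the second statement, put

$$\gamma=\frac{2\ln m}{\epsilon},\qquad\tau=\frac{\epsilon}{2\Lambda^2\ln n},\qquad\Delta=\frac{4\gamma\sigma}{\tau},\qquad\Phi(\pi)=\frac1\gamma\ln\sum_{i=1}^m e^{\gamma\,\mathbb E_\pi f_i}.$$

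Then $\max_i\mathbb E_\pi f_i\le\Phi(\pi)$ and $\Phi(\pi^0)\le1+\epsilon/2$. Let $H_t(\pi)\in[0,\ln n]$ be the entropy of $Z_t$. Let $Z_0$ be constant, so that $w_0=1$.

An index $t\ge1$ has *level* $\ell$ if it is an odd multiple of $2^\ell$. Its *parent* is $t^-=t-2^\ell$, which is zero or has a higher level. Let $\nu(t)$ be the number of ones in the binary expansion of $t$, so that $\nu(t^-)=\nu(t)-1$. Call $t$ *settled* if

$$w_t(\pi)\le1+\nu(t)(d+\Delta).$$

Since $\nu(t)\le\Lambda$, a settled index satisfies the required bound. It remains settled when the support shrinks.

We process the levels $\Lambda-1,\dots,0$ in this order. Suppose that the current distribution is $\pi'$ and that all higher levels are settled. Let $Q\ne\emptyset$ be the set of unsettled indices of the current level. A *round* replaces $\pi'$ by a minimizer $\pi$ of

$$\Phi(\pi)+\frac{\tau}{|Q|}\sum_{t\in Q}H_t(\pi)\tag{6}$$

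over the compact set $\{\pi\in\mathcal M_0:\operatorname{supp}\pi\subseteq\operatorname{supp}\pi'\}$. Comparison with $\pi'$ gives

$$\Phi(\pi)\le\Phi(\pi')+\tau\ln n=\Phi(\pi')+\epsilon/(2\Lambda^2).\tag{7}$$

**Claim.** If $\Phi(\pi)\le2$, then the round settles at least half of $Q$.

We work in $L^2(\pi)$. For $t\in Q$, let $\mathcal G_t$ be the space of functions $g$ of $Z_t$ with

$$\mathbb E_\pi[g\mid Z_{t^-}]=0,\qquad\langle g,\varphi_i\rangle=0\quad(i=1,\dots,d).$$

Counting equations gives

$$\dim\mathcal G_t\ge w_t(\pi)-w_{t^-}(\pi)-d.\tag{8}$$

If $s<t$ both belong to $Q$, then $s<t^-$. For $g\in\mathcal G_t$, the Markov property gives $\mathbb E_\pi[g\mid Z_0,\dots,Z_{t^-}]=0$, so $g$ is orthogonal to $\mathcal G_s$. Hence the union $\mathcal B$ of orthonormal bases of the spaces $\mathcal G_t$ is an orthonormal system.

Take $g\in\mathcal B\cap\mathcal G_t$. For small $|\xi|$, the distribution $(1+\xi g)\pi$ belongs to $\mathcal M_0$ and has the same support as $\pi$. Consider second derivatives with respect to $\xi$ at zero. That of $H_t$ is $-\mathbb E_\pi g^2=-1$. Those of the other entropies are nonpositive, by concavity. That of $\Phi$ is

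$$\gamma\Big(\sum_i\omega_i\langle g,f_i\rangle^2-\Big(\sum_i\omega_i\langle g,f_i\rangle\Big)^2\Big),\qquad\text{where }\ \omega_i=\frac{e^{\gamma\mathbb E_\pi f_i}}{\sum_{i'}e^{\gamma\mathbb E_\pi f_{i'}}}.$$

Since $\pi$ minimizes (6), it follows that $\tau/|Q|\le\gamma\sum_i\omega_i\langle g,f_i\rangle^2$. Summing over $g\in\mathcal B$ and applying Bessel's inequality, we obtain

$$\frac{\tau|\mathcal B|}{|Q|}\le\gamma\sum_i\omega_i\,\mathbb E_\pi f_i^2\le\gamma\sigma\max_i\mathbb E_\pi f_i\le2\gamma\sigma .$$

The average dimension of the spaces $\mathcal G_t$ is thus at most $\Delta/2$, and at least half of them have dimension at most $\Delta$. The corresponding indices are settled by (8), because their parents are settled. This proves the claim.

By (7), $\Phi\le1+\epsilon\le2$ throughout the first $\Lambda^2$ rounds. Each level has fewer than $2^\Lambda$ indices, so by the claim it needs at most $\Lambda$ rounds. All indices are therefore settled after at most $\Lambda^2$ rounds, and the final distribution has $\Phi\le1+\epsilon$. □

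We can now prove the structural result on which the formulation relies. It involves no tolerance.

**Theorem 4.** *Let $y\in Y$ and $c\in\mathbb R^A$.*

1. *Suppose that $X$ is defined by (1), nonnegativity and $b$ of the capacity constraints. Then some $y'\in Y$ has $c^\top y'=c^\top y$ and width at most $(|K|+2)(b+r+2)+r$.*
2. *For all $\beta\ge1$ and $0<\epsilon\le1$, some $y'\in Y$ has $\beta(1+\epsilon)^2c^\top y'=c^\top y$ and width*
$$O\big(|K|\,(1+r+\rho/\beta)\,\epsilon^{-2}\log^5N\big).$$

*Proof.* Assume $y\ne0$, and let $p$ be a quality vector certifying $y\in Y$.

*Opening the cycles.* Replace each recycle arc $a=(u,v)$ by an arc $a^-$ from $u$ to a new output and an arc $a^+$ from a new input to $v$. The new input has quality $p_u$, and the new output requires exactly this quality. The cost and capacity of $a$ are placed on $a^-$.

The resulting network $G^\circ$ is acyclic, and $y$ is a flow in it of some value $\rho_y\in(0,\rho]$. Conversely, suppose that a flow in $G^\circ$ meets all quality requirements and has equal values on $a^+$ and $a^-$ for each $a\in A_R$. Then it defines a flow in $G$ that satisfies (2), and (3) with $\eta=0$. Indeed, whenever $a^-$ carries flow, the quality at $u$ equals that of the new input.

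*An admissible family.* Let $\Omega$ be the set of input-to-output paths of $G^\circ$. For $0\le t\le|L|$, let $Z_{t+1}$ be the unique arc on which the path leaves the union of $V_t$ and the new inputs. Let $\mathcal M$ consist of the vectors $x(\hat y)$, where $\hat y$ ranges over all flows of value one in $G^\circ$.

The set $\mathcal M$ is compact, because the bound $x_P(\hat y)\le\min_{a\in P}\hat y_a$ makes $x$ continuous. By the product form in Lemma 2, the parts of a path before and after an arc are independent given that the path uses this arc. This is the Markov property. Multiplying the $\zeta_a$ on a cut by nonnegative factors shows that $\mathcal M$ is closed under reweighting. Hence $\mathcal M$ is admissible.

Start from $\pi^0=x(y)/\rho_y$. The *basic functions* on $\Omega$ are the cost $\sum_{a\in P}c_a$ and the $r$ differences $\mathbf 1[a^+\in P]-\mathbf 1[a^-\in P]$. For the first statement we add the $b$ indicators $\mathbf 1[e\in P]$ of the arcs and vertices $e$ whose capacities define $X$. For the second statement we instead use the functions

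$$f_e(P)=\frac{\rho_y}{\beta\,\mathrm{cap}(e)}\,\mathbf 1[e\in P],$$

one for each of the at most $3N$ capacity constraints of $G$. They take values in $[0,\rho/\beta]$ and satisfy $\mathbb E_{\pi^0}f_e\le1$.

*Reducing the number of outputs.* The distributions obtained from $\pi^0$ by reweighting with a function of the last vertex lie in $\mathcal M$. They form an admissible family for the chain of length one given by that vertex. They all satisfy the quality requirements, because the conditional distribution of the path given its output does not change.

Apply the corresponding part of Lemma 3 to this family, with the basic functions as the $\varphi_i$. We obtain a distribution $\pi^1$ that uses $n_1$ outputs, where

$$n_1\le b+r+2\qquad\text{or}\qquad n_1\le r+2+O\big((\rho/\beta)\,\epsilon^{-2}\log^2N\big),$$

respectively. In the second case, $\mathbb E_{\pi^1}f_e\le1+\epsilon$.

*Reducing all cuts.* Apply Lemma 3 to $\mathcal M$ and $\pi^1$, in the second case with the functions $f_e/(1+\epsilon)$. As the $\varphi_i$, take the basic functions together with

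$$\mathbf 1[P\text{ ends in }j]\qquad\text{and}\qquad\lambda_{Pk}\,\mathbf 1[P\text{ ends in }j]\quad(k\in K)$$

for each of the $n_1$ outputs in use. These are $(|K|+1)n_1$ additional functions. By Lemma 2, the resulting distribution $\pi^2$ satisfies the quality requirements of these outputs. The other outputs remain unused.

Let $y'$ be the flow with $x(y')=\rho_y\pi^2$ in the first case, and with $x(y')=\rho_y\pi^2/(\beta(1+\epsilon)^2)$ in the second. Preserving the basic functions ensures that $y'$ is a flow in $G$ with the stated cost. In the first case, the $b$ relevant loads are unchanged. In the second, the load of $e$ is $\mathrm{cap}(e)\,\mathbb E_{\pi^2}f_e/(1+\epsilon)^2\le\mathrm{cap}(e)$. Hence $y'\in Y$.

The width of $y'$ is at most $r+\max_tw_t(\pi^2)$. The stated bounds follow from Lemma 3, since $T\le N+1$, $n\le2N$ and $m\le3N$. □

### 4.4 Strength of the CUT-formulation

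Two lemmas relate the state graph to the pooling problem.

**Lemma 5.** *The flow defined by any source-to-sink path of the state graph belongs to $Y_\eta$.*

*Proof.* Call the flow $y$, and let $p$ be a quality vector of it. Let $\tilde p_v$ be the common label of the arcs with positive flow leaving $v$, or zero if there are none. Fix $k$, and put $e_v=|p_{vk}-\tilde p_{vk}|$. Subtracting (2) from the sum in (4) gives

$$y_ve_v\le\theta+\sum_{a=(u,v)\in A}y_ae_u,\qquad v\in L.$$

Sum over the pools and add $\sum_{i\in I}y_ie_i$ to both sides. The left side becomes the sum of $y_ae_u$ over all arcs $a=(u,v)$, and the terms for arcs entering pools cancel. This leaves

$$\sum_{j\in J}\ \sum_{a=(u,j)\in A}y_ae_u\le|L|\theta+\sum_{i\in I}y_ie_i\le N\theta+\rho/M\le(N+1)\theta .$$

The labels satisfy (3) with tolerance $\theta$. Therefore $p$ satisfies it with tolerance $(N+2)\theta\le\eta$. □

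**Lemma 6.** *Every $y\in Y$ of width at most $w$ can be written as $\bar y+z$, where $\bar y$ is defined by a source-to-sink path and $z$ is a flow with $z_v\le N/M$ for all $v$.*

*Proof.* Take an ordinary decomposition of $y$ into at most $N$ simple paths and cycles, and round their weights down to the grid. This gives a flow $\bar y\le y$. The remainder $z=y-\bar y$ is a flow with $z_v\le N/M$.

Let $p$ certify $y\in Y$. Label each arc $a=(u,v)$ with $\bar y_a>0$ by $p_u$, rounded down to the grid. Replacing $y$ by $\bar y$ introduces an error of at most $N/M$ in each of (2) and (3), since all qualities and bounds lie in $[0,1]$. Replacing $p$ by the labels adds an error of at most $\rho/M$. The total error is at most $\theta$, so the restrictions of $\bar y$ and its labels to the cuts form a source-to-sink path. □

We are now ready for the main result.

**Theorem 7.** *Consider a pooling network with $N$ arcs, $r$ recycle arcs and throughput $\rho$. Let $\alpha>1$, $0<\eta\le1$ and $\epsilon=\min\{1,\alpha-1\}/7$. For suitable $w$ and $\beta$, the CUT-formulation is an $(\alpha,\eta)$-relaxation of size at most*

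$$\exp\left(O\left(|K|^2\Big(1+r+\frac\rho\alpha\Big)\frac{\log^5N}{\epsilon^2}\,\log\frac{N\rho}{\epsilon\eta}\right)\right).$$

*If $b$ of the capacity constraints suffice to define $X$, the size can instead be taken to be*

$$\big(N\rho/(\epsilon\eta)\big)^{O(|K|^2(1+b+r))}.$$

*Proof.* Put $\beta=\alpha/(1+\epsilon)^3$. Since $(1+\epsilon)^3\le1+7\epsilon=\min\{2,\alpha\}$, we have $\beta\ge\max\{1,\alpha/2\}$. Let $w$ be the relevant width bound of Theorem 4, which does not depend on $y$ or $c$. The size bounds follow from (5). Let $R$ be the projection of the feasible set of [CUT] onto the $y$ variables.

Let $y\in Y$ and $c\in\mathbb R^A$. Theorem 4 gives $y'\in Y$ of width at most $w$ with $\beta(1+\epsilon)^2c^\top y'=c^\top y$. (When using its first statement, we scale the flow down.) By Lemma 6, $\beta(1+\epsilon)^2y'\in R$. Thus no linear function strictly separates $y$ from the polytope $R$, and $\operatorname{conv}Y\subseteq R$.

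Conversely, consider a feasible solution of [CUT]. By Lemma 5, $\bar y\in\operatorname{conv}Y_\eta$. The flow $z/\epsilon$ carries at most $N/(M\epsilon)\le\eta\le1$ through each vertex, so it belongs to $Y_\eta$. Finally,

$$y=\alpha\Big(\frac1{1+\epsilon}\,\bar y+\frac{\epsilon}{1+\epsilon}\cdot\frac z\epsilon\Big)\in\alpha\operatorname{conv}Y_\eta.\qquad\square\tag{9}$$

**Corollary 8.** *For rational data and a given set of recycle arcs, one can find $y\in Y_\eta$ with*
$$c^\top y\le\alpha^{-1}\min_{y'\in Y}c^\top y'$$
*in time polynomial in the input length and the applicable size bound of Theorem 7.*

*Proof.* Optimize $\bar y$ by a shortest path computation in the state graph, and optimize $z$ by linear programming. By (9), the cheaper of $\bar y$ and $z/\epsilon$ has the required cost. □

For fixed $|K|$, $r$ and $\rho$ and inverse polynomial $\eta$, this is a quasi-polynomial approximation scheme, whatever the numbers of inputs, pools and outputs. If $G$ is acyclic and all pool and arc capacities are at least the total supply, then $b\le|I|+|J|$. For fixed $|I|$, $|J|$ and $|K|$, the running time is then polynomial in the input length, $\rho$, $1/\epsilon$ and $1/\eta$.

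## 5 Lower bounds on the size of formulations

Every $(\alpha,0)$-relaxation is an $(\alpha,\eta)$-relaxation. The bounds in this section therefore also hold without a tolerance.

### 5.1 Acyclic networks

We use two known facts. First, suppose that a polytope $R$ contains given points and satisfies given linear inequalities. Then its size is at least the nonnegative rank of the corresponding slack matrix minus one [6, Theorem 1].

Second, let $s\ge1$, and consider a nonnegative matrix whose rows and columns are indexed by the subsets $U,W$ of $[n]=\{1,\dots,n\}$. Suppose that its entry is $s$ when $U\cap W=\emptyset$ and $s-1$ when $|U\cap W|=1$. Then its nonnegative rank is at least $2^{\kappa_0n/s}$, for an absolute constant $\kappa_0>0$ [7, 8].

**Theorem 9.** *For every $n\ge2$ there is an acyclic pooling network with one quality, unit capacities, throughput $\rho=n$ and at most $6n^2$ arcs that has the following property. For all $\alpha\ge1$ and $\eta\le1/(4n^4)$, every $(\alpha,\eta)$-relaxation has size at least $2^{\kappa_0\rho/(2\alpha)}-1$.*

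*Proof.* The network has $n$ lanes that meet pairwise, a pattern also used for disjoint paths in [14]. Lane $i$ is a path from input $i$ to output $i$. It consists of *main arcs* $e_{i,1},\dots,e_{i,2n}$ and, for $t<2n$, a *bypass arc* $b_{i,t}$ from the head of $e_{i,t}$ to the tail of $e_{i,t+1}$.

For each pair $\{i,j\}$ with $i\ne j$, put $t=i+j$ and add a pool $s_{ij}$. It receives arcs from the heads of $e_{i,t}$ and $e_{j,t}$, and sends arcs to the tails of $e_{i,t+1}$ and $e_{j,t+1}$. There are $6n^2-3n$ arcs in total, and all capacities are one. Input $i$ has quality $i^2/n^2$, and output $j$ requires quality at least $j^2/n^2$.

*A linear function that detects lane changes.* Let $P$ run from input $i$ to output $j$, with its $t$-th main arc in lane $l_t$. Put $\operatorname{dev}(P)=\sum_t(l_t-j)^2$. The functions $h_l(t)=lt-l^2$ satisfy $h_l(l+l')=h_{l'}(l+l')$, so they agree wherever a path can change lanes. Telescoping gives $\sum_tl_t=h_j(2n)-h_i(0)=2nj-j^2+i^2$. Consequently,

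$$\sum_t(l_t^2-j^2)=\operatorname{dev}(P)+2j(i^2-j^2).$$

For $y\in Y_\eta$, let $\operatorname{dev}(y)=\sum_Px_P(y)\operatorname{dev}(P)$. Multiply the last identity by $x_P(y)$ and sum over $P$. By Lemma 2 and (3),

$$E(y):=\sum_{i,t}i^2y(e_{i,t})-2n\sum_jj^2y_j\ \ge\ \operatorname{dev}(y)-2n^4\eta\ \ge\ \operatorname{dev}(y)-\tfrac12,\tag{10}$$

where $y_j$ is the flow into output $j$.

*Valid inequalities.* For $U\subseteq[n]$, define the linear function

$$\Gamma_U(y)=\sum_{j\in U}y_j-2E(y)-\sum_{j\in U}\ \sum_{i\in U\setminus\{j\}}y(b_{j,i+j}).$$

We claim that $\Gamma_U\le2$ on $Y_\eta$. Call a path ending in $j\in U$ *good* if all its main arcs are in lane $j$ and it visits $s_{ij}$ for every $i\in U\setminus\{j\}$. Let $g_j\le1$ be the total flow on these paths, and put $g=\sum_{j\in U}g_j$. Any other path ending in $U$ has $\operatorname{dev}(P)\ge1$ or uses a bypass arc that appears in $\Gamma_U$. With (10), this gives

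$$\Gamma_U(y)\le g-\operatorname{dev}(y)+1 .$$

Let $i,j\in U$ be distinct. At least $g_i$ units enter $s_{ij}$ from lane $i$. At least $g_j$ units pass through $s_{ij}$ and end in output $j$. The total flow through $s_{ij}$ is at most one. By the product form of $x(y)$, at least $g_ig_j$ units enter $s_{ij}$ from lane $i$ and end in output $j$.

On these paths, the term $t=i+j$ of $\operatorname{dev}(P)$ is at least one. Different ordered pairs $(i,j)$ refer to different outputs or different terms. Hence

$$\operatorname{dev}(y)\ge g^2-\sum_{j\in U}g_j^2\ge g^2-g,$$

and $\Gamma_U(y)\le2g-g^2+1\le2$, as claimed.

*Feasible flows.* For $W\subseteq[n]$, let $y^W$ send one unit along each lane $j\in W$. This unit passes through $s_{ij}$ for each $i\notin W$ and uses the bypass arcs everywhere else. The paths are vertex-disjoint, so $y^W\in Y$. Moreover, $E(y^W)=0$. With $k=|U\cap W|$, we get $\Gamma_U(y^W)=k-k(k-1)$.

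An $(\alpha,\eta)$-relaxation contains all $y^W$ and satisfies all inequalities $\Gamma_U\le2\alpha$. The slack is $2\alpha$ if $k=0$, and $2\alpha-1$ if $k=1$. The two facts above complete the proof. □

### 5.2 Networks with cycles

We again use two known results.

The first is the reduction of Fortune, Hopcroft and Wyllie [12]. From a 3-CNF formula $\Psi$ it constructs a digraph of size linear in that of $\Psi$, with sources $s_1,s_2$ and sinks $t_1,t_2$. A *linkage* is a pair of vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Each variable $z$ is represented by two parallel routes. Let $e_z$ be the first arc of the route that is taken when $z$ is true. The correctness proof of the reduction shows that, as the linkage varies, the assignments "$z$ is true if and only if the linkage uses $e_z$" are exactly the satisfying assignments of $\Psi$.

The second is due to Kothari, Meka and Raghavendra [17, Theorem 1.2], combined with the integrality gaps of [13, 20]. Let $\operatorname{val}_\psi(x)$ be the fraction of clauses of a 3-CNF formula $\psi$ that $x\in\{0,1\}^n$ satisfies. For every $\gamma>0$ there is $\kappa>0$ such that the following holds for infinitely many $n$. Suppose that a polytope $R$ contains points $y^x$, and that for each $\psi$ there is an affine function $W_\psi$ with $W_\psi(y^x)=\operatorname{val}_\psi(x)$ for all $x$. If $\max_RW_\psi\le1-\gamma$ whenever $\max_x\operatorname{val}_\psi(x)\le8/9$, then $R$ has size at least $2^{n^\kappa}$.

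**Theorem 10.** *Let $1\le\alpha<2$ and $\eta=(2-\alpha)/8$. There are $\kappa'>0$ and infinitely many pooling networks with two inputs, two outputs, one quality and unit capacities for which every $(\alpha,\eta)$-relaxation has size at least $2^{N^{\kappa'}}$.*

*Proof.* For every possible clause $C=l_1\vee l_2\vee l_3$ on $n$ variables, introduce variables $z_C,z'_C$ and the clauses

$$l_1\vee l_2\vee z'_C,\qquad\neg z'_C\vee l_3\vee z_C .$$

Let $\Psi$ be the conjunction of all these clauses. Its digraph has $N=O(n^3)$ arcs. Write $e_C$ for the arc that represents $z_C$. Make $s_1,s_2$ inputs of qualities $0,1$, and make $t_1,t_2$ outputs that require exactly the qualities $0,1$. All other vertices are pools, and all capacities are one.

Every $x\in\{0,1\}^n$ extends to a satisfying assignment of $\Psi$ in which $z_C$ is true exactly when $x$ violates $C$. Let $y^x\in Y$ send one unit along each path of a corresponding linkage. For a formula $\psi$, let $\psi_C$ be the fraction of its clauses that equal $C$, and define

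$$\Gamma_\psi(y)=y_{t_1}+y_{t_2}-9\sum_C\psi_C\,y(e_C),\qquad W_\psi=(\Gamma_\psi+7)/9 .$$

Then $W_\psi(y^x)=\operatorname{val}_\psi(x)$.

Suppose that $\max_x\operatorname{val}_\psi(x)\le8/9$. Every linkage uses $e_C$ for each clause $C$ violated by its assignment, so the arcs $e_C$ that it uses have total weight $\sum\psi_C\ge1/9$. We claim that $\Gamma_\psi\le1+2\eta$ on $Y_\eta$.

Let $p$ certify $y\in Y_\eta$, and put $U_2=\{v\in I\cup L:p_v>1/2\}\cup\{t_2\}$. Consider a set $S\subseteq U_2$ with $t_2\in S$ and $s_2\notin S$. Let $o$ be the flow leaving $S$, and let $o'$ be the flow entering $S$ from outside $U_2$. The quantity $(1-p_u)y_a$ on arcs $a=(u,v)$ is conserved at pools, and at most $\eta$ of it enters $t_2$. Hence $o'/2\le o/2+\eta$.

The total flow entering $S$ is $o+y_{t_2}$, so at least $y_{t_2}-2\eta$ enters from $U_2\setminus S$. By the max-flow min-cut theorem, $y$ dominates an $s_2$–$t_2$ flow inside $U_2$ of value at least $y_{t_2}-2\eta$. Symmetrically, it dominates an $s_1$–$t_1$ flow of value at least $y_{t_1}-2\eta$ inside $U_1=\{v\in I\cup L:p_v<1/2\}\cup\{t_1\}$.

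Put $\nu=\min\{y_{t_1},y_{t_2}\}-2\eta$. If $\nu>0$, scale both flows to value $\nu$ and decompose them into paths, discarding cycles. Since $U_1$ and $U_2$ are disjoint, any path of the first flow and any path of the second form a linkage. Averaging over these pairs gives

$$9\sum_C\psi_C\,y(e_C)\ge\nu .$$

This inequality is trivial if $\nu\le0$. In both cases $\Gamma_\psi(y)\le\max\{y_{t_1},y_{t_2}\}+2\eta\le1+2\eta$, as claimed.

On an $(\alpha,\eta)$-relaxation we therefore have $\Gamma_\psi\le\alpha(1+2\eta)\le2-(2-\alpha)/2$. Equivalently, $W_\psi\le1-(2-\alpha)/18$. The result of [17] gives size at least $2^{n^\kappa}$, and the theorem follows from $N=O(n^3)$. □

## 6 Conclusion and outlook

### 6.1 Conclusion

For acyclic networks with a fixed number of qualities, an inverse polynomial tolerance as in Theorem 9, and a gap $\alpha$ that is bounded away from one and at most $\rho$, the logarithm of the smallest formulation size is $\rho/\alpha$ in the worst case, up to polylogarithmic factors. The numbers of pools and blending stages enter only through these factors. The reason is Theorem 4: however complicated the network, some near-optimal feasible flow is narrow.

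Cycles change the picture. With two outputs, one quality and unit capacities, every acyclic network has quasi-polynomial relaxations with any fixed gap above one and any fixed positive tolerance. If arbitrary cycles are allowed, the gap of two attained by the MCF-J-PQ-formulation is optimal in the worst case among relaxations of size $2^{N^{o(1)}}$.

### 6.2 Outlook

The CUT-formulation is too large to be written out for practical instances, and we make no computational claim for it. The reweighting of a cut may be more directly useful: it searches a set of exactly feasible flows by solving one linear program. We leave open whether polynomial size is attainable for fixed $\rho$ and $|K|$ when all capacities matter, whether the tolerance can be removed from Theorem 7, and what the correct dependence on $|K|$ is.
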